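# Lossless Nesting: When GMRESR Reproduces Full GMRES

Claude

*Autonomous unpublished manuscript*

The cost analysis of GMRESR($m$) assumes that $k$ outer steps achieve about as much as $km$ steps of full GMRES. We ask when, in exact arithmetic and without the LSQR-switch, they achieve exactly as much.

Let $m\ge2$, and let the matrix be real and nonsingular, with minimal polynomial of degree at least $2m$. Then equality fails at the second outer step for almost all initial residuals, unless $m=2$ and the matrix is skew-symmetric. For a symmetric positive definite matrix and a given initial residual of grade at least $km$, equality holds in the first $k$ steps if and only if $k$ diagonal blocks of a Lanczos matrix have the same eigenvalues.

Near a family of such systems with constant coefficients, the loss is at most quadratic in the perturbation and polynomial in $km$, provided that the perturbation is below a fixed negative power of $km$. Consequently, for Gaussian sample covariance matrices of large order $M$ and an independent initial residual, GMRESR is with high probability at most one matrix vector product behind full GMRES during the first $M^\gamma$ products. Here $\gamma$ is a small positive absolute constant.

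KEY WORDS  GMRESR  Nested iterations  Orthogonal polynomials  Random matrices

## 1. Introduction

The GMRESR method of Van der Vorst and Vuik [18] uses $m$ steps of GMRES [15] to generate one search direction for a minimal residual outer iteration. Of each inner Krylov subspace it retains a single vector. If $m_{gr}$ and $m_g$ are the iteration counts of GMRESR($m$) and of full GMRES, then $m\cdot m_{gr}\ge m_g$. The estimates $m_g^{4/3}$ for the vector operations and $m_g^{1/2}$ for the memory in [18] rest on the assumption that this inequality is nearly an equality.

Since so much information is discarded, the assumption looks optimistic. Nevertheless, in Table 1 GMRESR never needs more than one outer step beyond the minimum. This suggests the question: *for which systems does nesting lose nothing at all, and by what mechanism?*

Table 1. Iteration counts from [18, Table 7], where $m_g=177$

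| $m$ | 4 | 8 | 12 | 16 | 18 | 20 | 22 |
|---|---|---|---|---|---|---|---|
| $m_{gr}$ | 45 | 23 | 16 | 12 | 11 | 10 | 9 |
| $\lceil m_g/m\rceil$ | 45 | 23 | 15 | 12 | 10 | 9 | 9 |

Later work has taken other directions. De Sturler [4] modifies the inner iteration so that it respects the outer orthogonality relations. Simoncini and Szyld [17] study the outer space as a subspace of the full Krylov subspace. The bounds of Golub and Ye [8] and Notay [13], and the recent bounds of Güttel and Nyman [10, 11], are expressed in the accuracy of the inner solves or in the distance to a fixed preconditioner. Knyazev and Lashuk [12] show that variable preconditioning can reduce conjugate gradients to steepest descent. We know of no earlier result that identifies when a nested method attains the optimal residual for its total number of matrix vector products.

Our first answer is a classification of matrices, in the spirit of Faber and Manteuffel [6]. Our second answer is a criterion for individual symmetric systems. The block condition in this criterion is known in the theory of polynomial mappings and sieved orthogonal polynomials [2, 7], where it yields a three-term recurrence for every $m$th polynomial. We show that the inner GMRES process finds this recurrence by itself, and that for constant $m$ there is no other way to avoid a loss.

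Section 2 contains the definitions. In section 3 we classify the matrices, and in section 4 the symmetric systems, for which nothing is lost. Perturbations, which may be unsymmetric, are analysed in section 5. Examples follow in section 6.

## 2. The nested iteration

Throughout, $A$ is real and nonsingular, arithmetic is exact, and $\|\cdot\|$ is the 2-norm. We write $K_j(r)=\mathrm{span}\{r,\dots,A^{j-1}r\}$. The *grade* of $r$ is the largest dimension of these spaces.

The GMRES residual $r_j^G=R_j(A)r_0$ is characterized by
$$\deg R_j\le j,\qquad R_j(0)=1,\qquad r_j^G\perp AK_j(r_0).$$
A polynomial $R$ with $R(0)=1$, of degree at most the grade of $r_0$, is determined by the vector $R(A)r_0$.

By [18, Theorem 4.1] the residuals of GMRESR, with inner lengths $m_0,m_1,\dots$, are given by the following scheme.

**GMRESR algorithm**

1. Start: $r_0^{GR}=r_0$.
2. Iterate: for $k=0,1,\dots$
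   - let $p_k$ be the residual polynomial of $m_k$ GMRES steps started with $r_k^{GR}$;
   - put $c_k=r_k^{GR}-p_k(A)r_k^{GR}$;
   - let $r_{k+1}^{GR}$ be the shortest vector in $r_0+\mathrm{span}\{c_0,\dots,c_k\}$.

GMRESR($m$) is the case $m_k=m$. We omit the LSQR-switch, so that a stagnating inner process leaves the residual unchanged.

With $n_k=m_0+\dots+m_{k-1}$ we have
$$\|r_k^{GR}\|^2=\|r_{n_k}^G\|^2+\|r_k^{GR}-r_{n_k}^G\|^2. \tag{2.1}$$

**Definition 2.1.** *Step $k$ is* lossless *if $r_k^{GR}=r_{n_k}^G$.*

The first step is always lossless. For later steps we have the following test.

**Lemma 2.1.** *Let steps $1,\dots,k$ be lossless, and let $n_{k+1}$ not exceed the grade of $r_0$. Then step $k+1$ is lossless if and only if*
$$R_{n_{k+1}}\in\mathrm{span}\{R_{n_0},\dots,R_{n_k},\,p_kR_{n_k}\}.$$

*Proof* Since $c_j^Tr_j^{GR}=\|c_j\|^2$, the vectors $c_0,\dots,c_{k-1}$ span the same space as the differences of $r_0^{GR},\dots,r_k^{GR}$. Hence $r_{k+1}^{GR}$ is the shortest vector in the affine hull of these residuals and $p_k(A)r_k^{GR}$. It equals $r^G_{n_{k+1}}$ precisely when that vector belongs to the hull. All the polynomials have value 1 at the origin, so a linear representation of $R_{n_{k+1}}$ is automatically affine. ■

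## 3. Matrices for which nesting is lossless

The following theorem says that, with one exception, the matrix alone cannot guarantee lossless steps.

**Theorem 3.1.** *Let $m\ge2$, and let the minimal polynomial of $A$ have degree at least $2m$.*

*(a) If $m=2$ and $A^T=-A$, then all steps of GMRESR($m$) are lossless for every $r_0$.*

*(b) In all other cases $\|r_2^{GR}\|>\|r_{2m}^G\|$ for almost all $r_0$.*

For the proof we run an inner cycle backwards. The next lemma produces initial residuals that lead to a prescribed final residual $u$.

**Lemma 3.1.** *Let $A$ be nonderogatory of order $2m$, with characteristic polynomial $\psi$. Put*
$$F(\xi)=A(A-\xi I)^{-1},\qquad g_u(\xi)=\psi(\xi)\,u^TF(\xi)u.$$
*For almost all $u$ the following holds.*

1. *The polynomial $g_u$ has degree $2m-2$ if $A$ is skew-symmetric, and degree $2m-1$ otherwise.*
2. *Its roots are simple, and none is zero or an eigenvalue of $A$.*
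3. *If $p$ is a real divisor of $g_u$ of degree $m$, with $p(0)=1$, then $p$ is the residual polynomial of $m$ GMRES steps started with $p(A)^{-1}u$.*

*Proof* Part 1 follows from the expansion $u^TF(\xi)u=-u^TAu/\xi-u^TA^2u/\xi^2-\cdots$.

For part 2, note that $g_u(0)=\psi(0)\|u\|^2$. At an eigenvalue of multiplicity $j$, the function $F$ has a pole of order $j$ with a leading coefficient $xy^T$ of rank one. For almost all $u$ we have $(u^Tx)(y^Tu)\neq0$, so this eigenvalue is not a root of $g_u$.

Suppose that the discriminant of $g_u$ vanishes identically. On some open set there is then a multiple root $\xi(u)$ that depends analytically on $u$. Differentiation of $u^TF(\xi(u))u=0$ gives $(F+F^T)u=0$ at $\xi(u)$. Since $F(0)=I$, the rational function $\det(F+F^T)$ has finitely many zeros, so $\xi(u)$ is locally constant. At this point both $F$ and $F'=(F^2-F)/\xi$ must be skew-symmetric. Then $F^2$ is both symmetric and skew-symmetric, which is impossible for a nonsingular $F$.

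For part 3, let $\xi_1,\dots,\xi_m$ be the roots of $p$. By partial fractions, $A^lp(A)^{-1}$ is a linear combination of the $F(\xi_i)$ for $1\le l\le m$. Hence $u\perp AK_m(p(A)^{-1}u)$. ■

*Proof of Theorem 3.1* (a) For skew-symmetric $A$, the even and odd parts of a polynomial give orthogonal vectors. GMRES polynomials are therefore even, as is well known (see [9]). Thus $r_{2k}^G$ is the $k$th GMRES residual for the definite matrix $A^2$. Also $c_k$ is a nonzero multiple of $A^2r_k^{GR}$, so GMRESR(2) is the conjugate residual method for $A^2$.

(b) Suppose that step 2 is lossless on a set of positive measure. We show that $m=2$ and $A^T=-A$.

*1. A polynomial identity.* On the vectors $r_0$ of grade at least $2m$, the coefficients of $p_0$, $p_1$ and $R_{2m}$ are rational functions with nonvanishing denominators. Linear dependence is expressed by the vanishing of minors, so Lemma 2.1 implies that
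$$1,\quad p_0,\quad p_0p_1,\quad R_{2m}\quad\text{are linearly dependent} \tag{3.1}$$
for *every* such $r_0$.

Let $r_0$ have grade exactly $2m$ and minimal polynomial $\psi$. If $p_0$ and $p_1$ are not constant, then (3.1) forces both to have degree $m$. Their monic multiples satisfy
$$\psi=\hat p_0\hat p_1+b\hat p_0+a,\qquad a,b\in\mathbb R. \tag{3.2}$$
Comparison of the coefficients of $\lambda^{2m-1},\dots,\lambda^{m+1}$ determines $\hat p_0$, apart from its constant term, as a rational function of $u=r_1^{GR}$ for given $\psi$.

*2. Subspaces of dimension $2m$.* Every real divisor of degree $2m$ of the minimal polynomial of $A$ belongs to a cyclic invariant subspace $Y$, and such a divisor exists. In this part we restrict $A$ to an arbitrary such $Y$. Almost every $u\in Y$ is cyclic, has a nonconstant GMRES polynomial, and satisfies Lemma 3.1. By part 1, two monic real divisors of $g_u$ of degree $m$ differ by a constant. If they have a common root, they coincide.

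Split $g_u$ into $m-1$ real quadratic factors and, unless $A$ is skew-symmetric, one linear factor.

- If $m\ge4$ is even, two different choices of $m/2$ quadratic factors give a contradiction.
- If $m$ is odd and the linear factor is present, combine it with two different choices of $(m-1)/2$ quadratic factors.
- If $m$ is odd and $A$ is skew-symmetric, then $p_0$ and $p_1$ are even and nonconstant. This contradicts $\deg p_0=m$.

Hence $m=2$.

Suppose that $A$ is not skew-symmetric on $Y$. By part 1, the sum of two roots of the cubic $g_u$ is a rational function of $u$, and hence so is the third root. By Gauss' lemma, $g_u(\xi)$ is a product of two real polynomials in $(u,\xi)$, of degrees 1 and 2 in $\xi$. Now $g_u$ is a quadratic form in $u$, and $g_u(0)=\psi(0)\|u\|^2$ is irreducible. One factor is therefore independent of $u$.

At a root $\xi$ of that factor, $F(\xi)$ and its inverse $I-\xi A^{-1}$ are skew-symmetric. So $A^{-1}=\sigma I+S$, with real $\sigma\ne0$ and $S^T=-S$. Since $A$ is nonderogatory, $S$ has distinct eigenvalues $\pm i\omega_1,\pm i\omega_2$.

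Put $x=A^2r_0$. The first inner cycle minimizes $\|q(S)x\|$ over monic quadratics $q$, and the minimizer is $S^2+\theta I$ with $\theta=\|Sx\|^2/\|x\|^2$. The roots of $p_0$ are thus $(\sigma\pm i\sqrt\theta)^{-1}$. By (3.2), $\psi$ is real at these roots, which means that
$$(\sigma+i\sqrt\theta)^{-4}(\omega_1^2-\theta)(\omega_2^2-\theta)\in\mathbb R .$$
This cannot hold for a whole interval of $\theta$. Hence $A$ is skew-symmetric on $Y$.

*3. There is no real eigenvalue.* Otherwise let $Z$ be spanned by a real eigenvector and an invariant plane $X\subset Y$. Identify $Z$ isometrically with $\mathbb R^3$, and put $\Phi(r)=Ar\times A^2r$. For $r\in Z$ of grade 3, the residual after two GMRES steps is a nonzero multiple of $\Phi(r)$.

The map $\Phi$ sends nonzero vectors of $X$ to nonzero multiples of the unit normal $e$ of $X$. Moreover $\Phi(r)\perp Ar$. So the range of $\Phi$ lies neither in $X$ nor in a line, and both $r$ and $\Phi(r)$ have grade 3 for almost all $r\in Z$. We claim that
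$$\det\,[\,r,\ \Phi(r),\ \Phi(\Phi(r))\,]=0\qquad\text{for all } r\in Z. \tag{3.3}$$
If not, the determinant is nonzero at one of the vectors just described. Approach it by vectors $r_0$ of grade at least 4. By (3.1), $r_4^G$ lies in the affine hull of three vectors with linearly independent limits, so it stays away from zero. But $r_4^G\to0$, because the limit has grade 3. This proves (3.3).

Taking $r\in X$ in (3.3) shows that $\Phi(e)$ is a multiple of $e$. It is also orthogonal to $Ae$, whereas $e^TAe$ is the real eigenvalue and hence nonzero. So $\Phi(e)=0$, and $e$ is an eigenvector. After scaling we may write $A(z,t)=(iz,\lambda t)$ on $Z=\mathbb C\times\mathbb R$. Then $\Phi(z,t)=(t\zeta z,|z|^2)$ with $\zeta=\lambda(\lambda-i)$. For $r=(1,t)$ the determinant equals
$$2t\,\mathrm{Im}\,\zeta\,\bigl(t^2|\zeta|^2-\mathrm{Re}\,\zeta\bigr),$$
which contradicts (3.3).

*4. Conclusion.* The minimal polynomial is a product of at least two irreducible quadratics, and by part 2 these are distinct. Any two nonzero vectors from different primary components lie in a cyclic subspace of dimension 4, on which $A$ is skew-symmetric. Expansion in the primary components gives $r^TAr=0$ for all $r$. ■

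## 4. Lossless nesting for symmetric systems

In this section $A$ is symmetric and $r_0$ has grade $d$. We assume that $\|r_j^G\|$ decreases strictly for $0\le j\le d$. This is automatic when $A$ is positive definite.

Then $R_j$ has degree $j$. Its monic multiple $P_j$ is orthogonal to all polynomials of lower degree in the form
$$[f,g]=r_0^Tf(A)\,A\,g(A)r_0 .$$
For $j<d$ we have $[P_j,P_j]\ne0$, since otherwise the next step would stagnate. Hence, with $P_{-1}=0$,
$$\lambda P_j=P_{j+1}+\alpha_jP_j+\beta_jP_{j-1},\qquad 0\le j<d, \tag{4.1}$$
where $\beta_j\neq0$ for $j\ge1$.

Let $T$ be the tridiagonal matrix with $T_{jj}=\alpha_j$, $T_{j+1,j}=1$ and $T_{j-1,j}=\beta_j$. By $\Delta_{i,j}$ we denote the characteristic polynomial of its diagonal block with indices *strictly between* $i$ and $j$. In particular $P_n=\Delta_{-1,n}$.

If $A$ is positive definite and the ordinary Lanczos matrix has the Cholesky factorization $LL^T$, then $T$ is diagonally similar to $L^TL$. Indeed, the columns of $L^{-T}$ give a nested $A$-orthonormal basis of the Krylov subspaces.

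### 4.1. *The criterion*

Fix $n$ and $m\ge1$ with $n+m\le d$. For a monic polynomial $p$ of degree $m$ write
$$pP_n=\sum_i x_iP_i,\qquad p^*(z)=\frac{1}{[P_n,P_n]}\Bigl[P_n,\ \frac{p(z)-p(\lambda)}{z-\lambda}P_n\Bigr],$$
with $x_i=0$ for $i<0$. The map $p\mapsto p^*$ is triangular. It attains every monic polynomial of degree $m-1$, and $p^*$ determines $p$ up to its constant term.

The next lemma says that $p^*$ governs the coefficients on both sides of $n$.

**Lemma 4.1.**

*(a) We have $x_{n+1}=\dots=x_{n+m-1}=0$ if and only if $p^*=\Delta_{n,n+m}$.*

*(b) We have $x_{n-1}=\dots=x_{n-m+1}=0$ if and only if $p^*=\Delta_{n-m,n}$ (when $m\le n$), or $P_n$ divides $p^*$ (when $m>n$). When $m\le n$, the nonzero coefficient of lowest index is $x_{n-m}$.*

*(c) If $p(A)r_n^G\perp AK_m(r_n^G)$, then $x_n=0$, and the equations in (a) hold if and only if those in (b) hold. Conversely, $x_n=0$ and both sets of equations imply this orthogonality.*

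*Proof* Let $T_+$ be the block strictly between $n$ and $n+m$, and let $e$ be its first unit vector. In the expansion of $\lambda^lP_n$, let $\mu_l$ be the coefficient of $P_n$, and let $x^{(l)}$ contain the coefficients belonging to this block. The coefficient of $P_{n+m}$ vanishes for $l<m$, so (4.1) gives
$$x^{(0)}=0,\qquad x^{(l+1)}=T_+x^{(l)}+\mu_le\quad(l<m).$$
Thus $x^{(l)}=\sum_{i<l}\mu_iT_+^{l-1-i}e$. By linearity the coefficients in (a) form the vector $p^*(T_+)e$. Since $e$ is cyclic for $T_+$, (a) follows.

In the same way, the coefficients in (b) form the vector $\beta_np^*(T_-)e'$. Here $T_-$ is the block strictly between $\max(n-m,-1)$ and $n$, and $e'$ is its last unit vector. Finally, for $l\le n$ the expansion of $\lambda^lP_n$ starts with $\beta_n\cdots\beta_{n-l+1}P_{n-l}$. This proves (b).

The orthogonality in (c) reads $[pP_n,\lambda^lP_n]=0$ for $0\le l<m$. Equation $l$ involves only $x_{n-l},\dots,x_{n+l}$. The coefficient of $x_{n+l}$ in it is nonzero, and so is that of $x_{n-l}$ if $l\le n$. Induction on $l$ gives (c). ■

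We can now decide whether a step is lossless, for arbitrary inner lengths.

**Theorem 4.1.** *Let steps $1,\dots,k$ be lossless. Put $n=n_k$ and $m=m_k$, and let $n+m\le d$.*

*(a) If $m\le n$, then step $k+1$ is lossless if and only if*
$$n-m\in\{n_0,\dots,n_{k-1}\}\quad\text{and}\quad\Delta_{n-m,n}=\Delta_{n,n+m}.$$

*(b) If $m>n$, then step $k+1$ is lossless if and only if $P_n$ divides $\Delta_{n,n+m}$.*

*Proof* Let the step be lossless. By Lemma 2.1, $p_k$ has degree $m$, and its monic multiple $p$ satisfies
$$pP_n\in\mathrm{span}\{P_{n_0},\dots,P_{n_k},P_{n+m}\}.$$
So the equations in Lemma 4.1(a) hold. By part (c) of that lemma, those in part (b) hold as well. This gives the conditions on $\Delta$. If $m\le n$, then $x_{n-m}\ne0$, so $n-m$ is one of the $n_j$.

Conversely, assume the conditions. Choose $p$ with $p^*=\Delta_{n,n+m}$, and choose its constant term so that $x_n=0$. Then
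$$pP_n=P_{n+m}+x_{n-m}P_{n-m}, \tag{4.2}$$
where the last term is absent if $m>n$. By Lemma 4.1(c), $p(A)r_n^G\perp AK_m(r_n^G)$.

If $p(0)$ were zero, this vector would be orthogonal to itself. The polynomial $pP_n/\lambda$, of degree less than $d$, would then annihilate $r_0$. Hence $p(0)\neq0$ and $p_k=p/p(0)$. Lemma 2.1 and (4.2) complete the proof. ■

Formula (4.2) shows the mechanism. The inner process returns the optimal new residual, mixed with one old residual. The outer iteration has kept that old residual and removes it.

For constant inner length the criterion takes the following form.

**Theorem 4.2.** *Let $km\le d$. The following statements are equivalent.*

1. *The first $k$ steps of GMRESR($m$) are lossless.*
2. $\Delta_{0,m}=\Delta_{m,2m}=\dots=\Delta_{(k-1)m,km}$.
3. *The first $k$ steps are lossless for truncated GMRESR($m$), in which each direction is orthogonalized against its predecessor only.*

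*If $A$ is positive definite, they are also equivalent to:*

4. *The polynomial $\Delta_{0,m}$, formed for the pair $(A,r_j^{GR})$, is the same for $j=0,\dots,k-1$.*

*Proof* Statements 1 and 2 are equivalent by Theorem 4.1.

If they hold, (4.2) shows that $c_j$ is a combination of $r^{GR}_{j-1}-r^{GR}_j$ and $r^{GR}_j-r^{GR}_{j+1}$. It is therefore already orthogonal to $c_0,\dots,c_{j-2}$, which gives 3. Conversely, as long as its previous steps are lossless, the truncated method produces a residual in the affine hull used in Lemma 2.1. So 3 implies 1.

Let $A$ be positive definite, and let the first $j<k$ steps be lossless. Put $n=jm$, and let $p$ be the monic multiple of $p_j$. Lemma 4.1(a), applied at index 0 to the pair $(A,r_j^{GR})$, shows that the polynomial in statement 4 is $p^*$. If step $j+1$ is lossless, then $p^*=\Delta_{n,n+m}=\Delta_{0,m}$. Conversely, let $j\ge1$ and $p^*=\Delta_{0,m}=\Delta_{n-m,n}$. Parts (b), (c) and (a) of Lemma 4.1 give $p^*=\Delta_{n,n+m}$, so step $j+1$ is lossless. Induction on $j$ completes the proof. ■

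**Remarks**

1. Statement 4 uses only the Hessenberg matrices of the inner cycles. GMRESR can thus certify that it coincides with full GMRES without running it.
2. By Theorem 4.1, a lossless run with $n_k\le d$ has $m_0\le m_1\le\dots\le m_{k-1}$. An inner stopping criterion that shortens a cycle always causes a loss.
3. For positive definite $A$, flexible CG with inner CG is GMRESR for the pair $(A,A^{-1/2}r_0)$. The results therefore hold for that method, with the ordinary Lanczos matrix in place of $T$.

### 4.2. *All inner lengths at once*

The criterion involves only finitely many coefficients at a time. It therefore also applies to a bounded positive definite operator on a Hilbert space, such as a limit of systems of growing order.

**Theorem 4.3.** *For such an operator, let $r_0$ have infinite grade. All steps of GMRESR($m$) are lossless for every $m$ if and only if*
$$\alpha_{j+2}=\alpha_j\quad(j\ge1),\qquad\beta_{j+1}=\beta_j\quad(j\ge2). \tag{4.3}$$

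*Proof* Under (4.3), consecutive blocks have the same $\alpha$'s and $\beta$'s in reverse order, and hence the same characteristic polynomial.

Conversely, $m=2$ shows that the $\alpha_j$ with odd index are equal. For even $j\ge4$, compare the traces of the first two blocks for $m=j/2+1$. This determines $\alpha_j$ from entries with odd or smaller index. The periodic sequence satisfies the same equation, so $\alpha_j=\alpha_2$ by induction.

For a block, let $S_i$ be the sum of all products of $i$ of its $\beta$'s with pairwise nonconsecutive indices. Since the diagonal alternates, the characteristic polynomial is
$$\prod_j(\lambda-\alpha_j)\ \sum_i\frac{(-1)^iS_i}{(\lambda-\alpha_1)^i(\lambda-\alpha_2)^i},$$
where the product runs over the block. Hence all blocks for a given $m$ have the same $S_i$. Scale so that $\beta_2=1$.

- From $m=3$: $\beta_5=\beta_8=\beta_{11}=1$.
- From $m=4$: $\beta_{10}=\beta_3$ and $\beta_6+\beta_7=1+\beta_3$.
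- From $m=6$, using $S_1$: $\beta_9=\beta_4$.
- From $m=5$: $\beta_7\beta_9=\beta_4$ and $\beta_7+\beta_9=\beta_3+\beta_4$.

Thus $\beta_3=\beta_6=\beta_7=\beta_{10}=1$. For $m=7$ we must compare $(1,1,\beta_4,1,1)$ with $(\beta_4,1,1,\beta_{12},\beta_{13})$. Here $S_3$ gives $\beta_{13}=1$, and $S_1$ gives $\beta_{12}=1$. Then $S_2$ gives $2\beta_4+4=3\beta_4+3$, so $\beta_4=1$.

Finally let $m\ge8$, and assume $\beta_j=1$ for $2\le j\le2m-3$. With $s=\beta_{2m-2}-1$ and $t=\beta_{2m-1}-1$, the first two blocks give $s+t=0$ and $(m-5)s+(m-4)t=0$. Hence $s=t=0$. ■

For $\alpha_1=\alpha_2$, the orthogonality measures with coefficients (4.3) are the free Meixner laws [1, 3]. They include the semicircle, Marchenko–Pastur and Kesten–McKay laws.

## 5. Perturbation of a lossless system

In view of Theorem 3.1, lossless systems are relevant only if nearby systems lose little. A step-by-step continuity argument would allow errors to grow exponentially. For a family with constant coefficients we show that the growth is only polynomial.

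Let $0<\tau\le1$ and $1\le\omega\le1+\tau$. Let $L$ be the lower bidiagonal matrix of order $N+1$ with diagonal $(\sqrt\omega,1,\dots,1)$ and subdiagonal entries $\tau$. Put $H_0=LL^T$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $N=km$. Let $A$ be any nonsingular matrix for which the $(N+1)\times N$ Arnoldi matrix of $(A,r_0)$ differs from the first $N$ columns of $H_0$ by at most $\tau\eta$ in norm. If $\eta\le N^{-C}$, then*
$$\|r_k^{GR}\|^2\le(1+N^C\eta^2)\,\|r_{km}^G\|^2\qquad\text{and}\qquad\|r_k^{GR}\|\le\|r_{km-1}^G\|.$$

*Proof* We work in the Arnoldi basis $e_0,\dots,e_N$. Complete the Arnoldi matrix with the last column of $H_0$ to a square matrix $H$, and put $K_j=\mathrm{span}\{e_0,\dots,e_{j-1}\}$.

In this proof $\mathcal O(t)$ denotes a quantity of norm at most $N^{C'}t$, where $C'$ is an absolute constant. In particular $C'$ does not depend on the induction index below.

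*1. Preparations.* Put
$$X=\frac{H-(1+\tau^2)I}{\tau},\qquad X_0=\frac{H_0-(1+\tau^2)I}{\tau},\qquad v_j=L^{-T}e_j\in K_{j+1}.$$
We have $\|L\|\le3$, and the entries of $L^{-1}$ are at most 1 in modulus. So $L^{-1}$, $H_0^{-1}$ and $H^{-1}$ are $\mathcal O(1)$. From the entries of $L^TL$ we find
$$v_i^TH_0v_j=\delta_{ij},\qquad X_0v_j=v_{j+1}+v_{j-1}\quad(0<j<N),\qquad\|X_0\|\le2 .$$
Define the Chebyshev polynomials $\Theta_l$ by $\Theta_l(2\cos\phi)=2\cos l\phi$. Then
$$\Theta_l(X_0)v_n=v_{n+l}+v_{n-l}\qquad(l\le n\le N-l). \tag{5.1}$$

If $B$ is symmetric with $\|B\|\le2$, and if $z_0=0$ and $z_{j+1}=Bz_j-z_{j-1}+g_j$, then
$$\|z_j\|\le j^2\max(\|z_1\|,\|g_1\|,\dots,\|g_{j-1}\|). \tag{5.2}$$
This follows from the bound $\|U_i(B/2)\|\le i+1$ for Chebyshev polynomials of the second kind. Applied inductively to the recurrence for $\Theta_l$, it gives $\Theta_l(X)=\Theta_l(X_0)+\mathcal O(\eta)$ for $l\le m$.

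Since $v_j\perp H_0K_j$, we have
$$v_j^Tz=\mathcal O(\eta\|z\|)\qquad\text{for } z\in HK_j. \tag{5.3}$$
Hence the lines through $v_j$ and $r_j^G$ make an angle $\mathcal O(\eta)$.

Our induction hypothesis, for $1\le J<k$, is that each $r_j^{GR}$ with $j\le J$ is a multiple of
$$y_j=v_{jm}+f_j,\qquad f_j\in K_{jm+1},\quad f_j\perp v_{jm},\quad\|f_j\|\le\varepsilon .$$
Here $\eta\le\varepsilon\le N^{-C_0}$, with $C_0$ a sufficiently large absolute constant. We have $f_0=0$ and $f_1=\mathcal O(\eta)$. We will prove that $f_j=\mathcal O(\eta+\varepsilon^2)$ for all $j\le J+1$.

*2. A crude estimate.* For $1\le j\le J$ determine
$$w_j=\Theta_m(X)y_j+\sum_{l<m}a_{jl}\Theta_l(X)y_j \tag{5.4}$$
by the conditions $w_j\perp H\Theta_l(X)y_j$ for $l<m$. By (5.1), this linear system has matrix $\mathrm{diag}(4,2,\dots,2)+\mathcal O(\varepsilon)$ and right-hand side $\mathcal O(\varepsilon)$. So $a_{jl}=\mathcal O(\varepsilon)$, and
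$$w_j=v_{(j+1)m}+v_{(j-1)m}+\mathcal O(\varepsilon).$$
As in the proof of Theorem 4.1, the inner residual is a nonzero multiple of $w_j$. For $j=0$ the same is true with $w_0=y_1$.

Up to scaling, therefore, $c_j=y_j-(w_j^Ty_j/\|w_j\|^2)w_j$. This vector is within $\mathcal O(\varepsilon)$ of its unperturbed value $c_j^0$, which is the orthogonal projection of $v_{jm}$ on $\mathrm{span}\{H_0v_{jm},\dots,H_0^mv_{jm}\}$. We have $v_{im}^Tc_j^0=0$ for $i\neq j$, and
$$v_{jm}^Tc_j^0=\|c_j^0\|^2\ge\|H_0v_{jm}\|^{-2}\ge\tfrac13 .$$
The system $c_i^T(w_j-\sum_{l\le j}h_{jl}y_l)=0$, $i\le j$, thus has a nearly diagonal matrix with bounded inverse. Its solution gives the direction of $r_{j+1}^{GR}$. We conclude that $y_{J+1}$ exists, that $f_{J+1}=\mathcal O(\varepsilon)$, and that
$$w_j=y_{j+1}+y_{j-1}+\sum_{i\le j+1}b_{ji}y_i,\qquad b_{ji}=\mathcal O(\varepsilon)\qquad(1\le j\le J). \tag{5.5}$$

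*3. The errors are nearly orthogonal to the unperturbed residuals.* Let $j\le J+1$. For $i\ge j$, the first $jm+1$ coordinates of $v_{im}$ are proportional to those of $v_{jm}$, so $f_j^Tv_{im}=0$.

For $i<j$, let $z=y_i-ty_j$ be orthogonal to $y_j$, so that $t=\mathcal O(1)$. This vector is a multiple of $r_i^{GR}-r_j^{GR}\in HK_{jm}$. By (5.3), $f_j^Tz=-v_{jm}^Tz=\mathcal O(\eta)$. Expansion of $z$ gives $f_j^Tv_{im}=\mathcal O(\eta+\varepsilon^2)$.

Let $Q$ be the orthogonal projector on the complement of $\mathrm{span}\{v_0,v_m,\dots,v_N\}$. We have shown that
$$f_j=Qf_j+\mathcal O(\eta+\varepsilon^2). \tag{5.6}$$

*4. The inner polynomials do not react to first order.* Fix $1\le l<m$. Put $B_l=H_0\Theta_l(X_0)$, which is symmetric, and $\Lambda_j=y_{j+1}^TB_ly_j$. Then $\Lambda_0=\mathcal O(\eta)$.

For $1\le j\le J$ the inner orthogonality gives
$$w_j^TB_ly_j=\mathcal O(\eta). \tag{5.7}$$
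By (5.1), $y_i^TB_ly_j=\mathcal O(\varepsilon)$ for all $i\le j+1$. Substitution of (5.5) in (5.7) therefore yields $\Lambda_j+\Lambda_{j-1}=\mathcal O(\eta+\varepsilon^2)$. An alternating sum of at most $N$ such relations gives $\Lambda_j=\mathcal O(\eta+\varepsilon^2)$.

Substitution of (5.4) in (5.7) yields
$$2a_{jl}+2f_j^TB_l\bigl(v_{(j+1)m}+v_{(j-1)m}\bigr)=\mathcal O(\eta+\varepsilon^2).$$
Since $\Theta_l(X_0)f_j\in K_{(j+1)m}$, we have $f_j^TB_lv_{(j+1)m}=0$. For the same reason $v_{jm}^TB_ly_{j-1}=0$, so that $f_j^TB_lv_{(j-1)m}=\Lambda_{j-1}+\mathcal O(\varepsilon^2)$. Hence
$$a_{jl}=\mathcal O(\eta+\varepsilon^2)\qquad(1\le l<m). \tag{5.8}$$

*5. Propagation of the errors.* Equate (5.4) and (5.5), and apply $Q$. The terms with $a_{j0}$ and $b_{ji}$ become $\mathcal O(\varepsilon^2)$. With (5.1), (5.6) and (5.8) we obtain
$$Qf_{j+1}=\bigl(Q\Theta_m(X_0)Q\bigr)Qf_j-Qf_{j-1}+\mathcal O(\eta+\varepsilon^2).$$
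The matrix in parentheses is symmetric, with norm at most 2. By (5.2) and (5.6), there is an absolute constant $C_1$ such that
$$\|f_j\|\le N^{C_1}(\eta+\varepsilon^2)\qquad(j\le J+1).$$
Take $\varepsilon=2N^{C_1}\eta$. For $C$ large enough we have $\varepsilon^2\le\eta$ and $\varepsilon\le N^{-C_0}$, and the induction is complete.

The lines through $r_k^{GR}$ and $r_N^G$ thus make an angle $\mathcal O(\eta)$. With (2.1) this gives the first inequality.

The squared cosine of the angle between $v_{N-1}$ and $H_0v_{N-1}$ is at least $1/(3N)$. For $r_{N-1}^G$ and $Hr_{N-1}^G$ it is therefore at least $1/(4N)$, so
$$\|r_N^G\|^2\le\Bigl(1-\frac1{4N}\Bigr)\|r_{N-1}^G\|^2 .$$
Since $N^C\eta^2\le1/(4N)$ for $C\ge3$, the second inequality follows. ■

## 6. Examples

Our first example shows that a lossless run need not use a fixed polynomial preconditioner. For $m=2$, Theorem 4.2 requires only $\alpha_1=\alpha_3=\cdots$. The inner polynomial $p_k$, for $k\ge1$, is then a multiple of
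$$(\lambda-\alpha_1)(\lambda-\alpha_{2k})-\beta_{2k}-\beta_{2k+1},$$
which can change from step to step. Every positive definite Jacobi matrix $J$ occurs as a symmetrized $T$: take $A=J$ and $r_0=J^{-1/2}e_0$.

Next, take the Laplacian of a connected $q$-regular graph, $q\ge2$, with a Dirichlet condition at one vertex. Let $r_0$ be a point source. Suppose that the vertices within distance $N$ of the source induce a tree and do not include the Dirichlet vertex. After division by $q-1$, the Lanczos matrix agrees with $H_0$ in its first $N$ columns, with $\tau^2=1/(q-1)$ and $\omega=1+\tau^2$. So GMRESR($m$) is exactly lossless for all $km\le N$. The case $q=2$ is the one-dimensional Poisson equation.

Finally we consider sample covariance matrices, the standard model for the average behavior of Krylov methods (see [14] for CG and MINRES). The ill-conditioned square case is included.

**Corollary 6.1.** *There are absolute constants $\gamma>0$ and $M_0$ with the following property. Let $M'\ge M\ge M_0$, and let $G$ be an $M\times M'$ matrix with independent standard normal entries. Let $A=GG^T/M'$, and let $r_0\ne0$ be independent of $G$. With probability at least $1-1/M$, we have simultaneously for all $m\ge2$ and $k\ge1$ with $km\le M^\gamma$*
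$$\|r_k^{GR}\|^2\le(1+M^{-1/2})\|r_{km}^G\|^2,\qquad\|r_k^{GR}\|\le\|r^G_{km-1}\|.$$
*On this event, for every tolerance and every $m\ge2$ with $m_g+m\le M^\gamma$,*
$$m_g\le m\cdot m_{gr}\le m_g+m .$$

*Proof* By the bidiagonal model of [5, 16], the Lanczos matrix of $(A,r_0)$ is distributed as $BB^T/M'$. Here $B$ is lower bidiagonal with independent chi-distributed entries: $\chi_{M'},\chi_{M'-1},\dots$ on the diagonal and $\chi_{M-1},\chi_{M-2},\dots$ below it.

Gaussian concentration gives $\Pr(|\chi_\nu-\sqrt\nu|>t+1)\le2e^{-t^2/2}$. Take $t=2\sqrt{\log M}$, and apply this to the first $\lfloor\sqrt M\rfloor+1$ columns of $B$. For large $M$, with probability at least $1-1/M$, the perturbation bound in Theorem 5.1 then holds for all $N\le\sqrt M$, with
$$\omega=1,\qquad\tau=\sqrt{M/M'},\qquad\eta=C_2\sqrt{(\log M)/M},$$
where $C_2$ is absolute.

Put $\gamma=1/(3C)$. For large $M$ and $N\le M^\gamma$ we have $\eta\le N^{-C}$ and $N^C\eta^2\le M^{-1/2}$, so Theorem 5.1 applies. The last assertion follows with $k=\lceil(m_g+1)/m\rceil$. ■

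In this range the assumption $m\cdot m_{gr}\cong m_g$ is therefore a theorem, and the work and memory estimates of [18, section 5.2] apply.

## 7. Conclusions

Among matrices whose minimal polynomial has degree at least $2m\ge4$, GMRESR($m$) reproduces full GMRES for all initial residuals only in the skew-symmetric case with $m=2$. For a symmetric system on which GMRES does not stagnate, it does so within the grade of $r_0$ exactly as long as consecutive Lanczos blocks are isospectral. One stored outer direction then suffices, and in the positive definite case the inner cycles can verify the condition.

Near the constant coefficient systems of section 5 the loss grows at most polynomially, also under unsymmetric perturbations. We have not optimized the exponent in Theorem 5.1, and the proof gives a large one, so Corollary 6.1 is an asymptotic statement. Neither result covers the pressure equation of Table 1, or the effect of rounding errors.
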